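\documentclass[a4paper,UKenglish,cleveref,autoref]{lipics-v2021}

\pdfoutput=1
\hideLIPIcs
\nolinenumbers

\title{Measuring Weighted Path Orders by Ordinals}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Equational logic and rewriting}
\keywords{term rewriting, weighted path order, total termination, ordinals}

\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\seq}[2][n]{{#2_1},\dots,{#2_{#1}}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\lex}{\mathsf{lex}}
\newcommand{\spo}{\mathsf{spo}}
\newcommand{\wpo}{\mathsf{wpo}}
\newcommand{\gwpo}{\mathsf{gwpo}}
\newcommand{\ou}{\mathbf{u}}
\newcommand{\ow}{\mathbf{w}}
\newcommand{\og}{\mathbf{g}}

\begin{document}

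\maketitle

\begin{abstract}
We measure a finite term rewrite system by the least ordinal that carries an
algebra proving its termination. For weighted path orders, the infinite
ordinals that occur are exactly the limit ordinals below the small Veblen
ordinal $\Lambda$. For total termination of systems with a symbol of arity at
least two, they are exactly the powers $\omega^\eta$ with
$1 \leqslant \eta < \Lambda$. For generalized weighted path orders, whose
algebras need not be simple, they include all computable limit ordinals and
have supremum $\delta^1_2$. These results come from one construction. It also
shows that a ground-total reduction order over a finite signature is decidable
on ground terms if and only if a finite rewrite system over a larger signature
determines it there.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The \emph{weighted path order} (WPO) of Yamada, Kusakari and
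Sakabe~\cite{YKS15} refines a simple monotone algebra by a precedence, and
thereby covers both Knuth--Bendix orders and lexicographic path orders (LPOs).
Saito and Hirokawa~\cite{SH23a,SH23} identified WPOs with certain monotonic
semantic path orders~\cite{BFR00}. This allowed them to drop simplicity, which
gives the \emph{generalized weighted path order} (GWPO).\footnote{We use the
name as in~\cite{SH23a,SH23}. In~\cite{SH26} it denotes a wider class.}
Both orders accept any well-founded carrier, but the implementations in these
papers use the natural numbers. Well-ordered carriers are the natural range
for this parameter; in particular they yield the ground-total WPOs used in
theorem proving. How long does such a carrier have to be, and how does the
answer depend on simplicity?

For strictly monotone interpretations the question goes back to Ferreira and
Zantema~\cite{FZ96}. They introduced total termination, studied the least
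ordinal on which it can be proved, and showed by examples that the ordinals
$\omega^n$ and $\omega^\omega$ are needed. We know of no finite system for
which a larger lower bound has been established. Touzet~\cite{T98} and
Lepper~\cite{L04} use much larger ordinals for systems with very long
derivations. Long derivations alone do not bound the carrier from below,
however, since interpretations on $\bN$ may grow arbitrarily fast. Recently
Endrullis, Ferreira and van Raamsdonk~\cite{EFR26} proved total termination
modular for countable systems by moving proofs to \emph{larger} ordinals. Our
concern is how far a proof can be moved down.

In this paper we obtain the following answers for finite term rewrite systems
(TRSs). Here $\Lambda$ is the small Veblen ordinal.
\begin{itemize}
\item For WPOs, the infinite least carriers are exactly the limit ordinals
below $\Lambda$ (\cref{thm:wpo}). So the hierarchy of WPOs is strict at every
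limit ordinal below $\Lambda$, and it stops there.
\item For total termination of TRSs with a symbol of arity at least two, the
least carriers are exactly the ordinals $\omega^\eta$ with
$1 \leqslant \eta < \Lambda$ (\cref{thm:total}).
\item For string rewriting, the supremum is $\omega^{\omega^\omega}$ in both
cases. An explicit system of seven rules already needs more than
$\omega^\omega$ (\cref{thm:strings}).
\item For GWPOs, the least carriers include all computable limit ordinals, and
their supremum is $\delta^1_2$. Existence of a proof on some ordinal is
$\Sigma^1_2$-complete, whereas for WPOs it is in $\Pi^0_1$
(\cref{thm:gwpo,prop:wpo-complexity}).
\item Existence of a proof on $\bN$ is $\Sigma^1_1$-complete for each of the
three methods (\cref{thm:omega}). For strictly monotone interpretations this
sharpens the undecidability of $\omega$-termination~\cite{G97}.
\end{itemize}
All these statements concern a single order that orients the whole TRS.

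Except for string rewriting, the lower bounds come from one theorem: finitely
many rules can impose any computably enumerable set of ground inequalities on
every proof, without lengthening the carrier (\cref{thm:main}). Another
consequence is an analogue for ground-total reduction orders of the
Boone--Higman characterization of decidable word problems~\cite{BH74}
(\cref{thm:decidable}). Two ingredients are known. Under a total order a rule
expresses a disjunction of inequalities, as exploited in~\cite{Z95,EFR26}, and
computations can be described by Horn clauses~\cite{T77}. What we add is an
interpretation that orients the rules of all true clauses at once, on the
given ordinal.

\Cref{sec:prelim} fixes the orders and their ordinal measures, and
\cref{sec:simulation} presents the construction. \Cref{sec:simple,sec:strings}
treat simple algebras for terms and for strings. \Cref{sec:gwpo} deals with
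GWPOs, and \cref{sec:future} lists remaining questions.

\section{Weighted Path Orders and Ordinals}
\label{sec:prelim}

Signatures and TRSs are finite throughout. An ordinal is the set of all smaller
ordinals. The natural sum $\oplus$ is associative, commutative and strictly
monotone, and every power of $\omega$ is closed under it. An \emph{algebra on
$\alpha$} has the ordinal $\alpha > 0$ as its carrier, with the usual order;
any well-ordered algebra is isomorphic to one of these. The value of a ground
term $t$ is written $[t]_\cA$. The notations $s >_\cA t$ and
$s \geqslant_\cA t$ mean that the inequality holds under every assignment.
An algebra is \emph{weakly} or \emph{strictly monotone} if its functions are so
in every argument. It is \emph{simple} if $f_\cA(\seq{a}) \geqslant a_i$ always
holds, and \emph{simple monotone} if it is also weakly monotone. A strictly
monotone algebra on an ordinal is simple. A \emph{precedence} $\succsim$ is a
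quasi-order on function symbols, with strict part $\succ$. Lexicographic
comparison is from left to right.

\begin{definition}[\textnormal{\cite{YKS15}}]
\label{def:wpo}
For an algebra $\cA$ and a precedence, $s >_\wpo t$ holds if
\begin{enumerate}
\item $s >_\cA t$, or
\item $s \geqslant_\cA t$, $s = f(\seq[m]{s})$, and
\begin{enumerate}[a.]
\item $s_i = t$ or $s_i >_\wpo t$ for some $i$, or
\item $t = g(\seq{t})$, $s >_\wpo t_j$ for all $j$, and either $f \succ g$, or
$f \succsim g$ and $(\seq[m]{s}) >_\wpo^\lex (\seq{t})$.
\end{enumerate}
\end{enumerate}
\end{definition}

GWPOs interpret a second copy $f^\sharp$ of each symbol $f$. The term
$t^\sharp$ results from $t$ by marking its root.

\begin{definition}[\textnormal{\cite{SH23a,SH23}}]
\label{def:gwpo}
For an algebra $\cA$ over marked and unmarked symbols and a precedence,
$s >_\spo t$ holds if $s = f(\seq[m]{s})$ and
\begin{enumerate}
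\item $s_i = t$ or $s_i >_\spo t$ for some $i$, or
\item $t = g(\seq{t})$, $s >_\spo t_j$ for all $j$, and
\begin{enumerate}[a.]
\item $s^\sharp >_\cA t^\sharp$, or
\item $s^\sharp \geqslant_\cA t^\sharp$ and $f \succ g$, or
\item $s^\sharp \geqslant_\cA t^\sharp$, $f \succsim g$ and
$(\seq[m]{s}) >_\spo^\lex (\seq{t})$.
\end{enumerate}
\end{enumerate}
The relation $>_\gwpo$ is the intersection of $\geqslant_\cA$ and $>_\spo$.
\end{definition}

\begin{theorem}[\textnormal{\cite{YKS15,SH23a,SH23}}]
\label{thm:known}
For a weakly monotone algebra $\cA$ on an ordinal, $>_\gwpo$ is a reduction
order. If moreover $\cA$ is simple and $f^\sharp_\cA = f_\cA$ for all $f$, then
$>_\gwpo$ equals $>_\wpo$, and this order has the subterm property.
\end{theorem}

We use two further facts, both immediate by induction. First, $>_\wpo$ and
$>_\gwpo$ can only grow when $>_\cA$ and $\geqslant_\cA$ grow, as happens in a
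subalgebra. Second, the WPO of a simple monotone algebra on an ordinal and a
linear precedence is total on ground terms (cf.~\cite{SH26}).

\begin{definition}
An algebra $\cA$ on an ordinal is
\begin{itemize}
\item an \emph{interpretation proof} of a TRS $\cR$ if it is strictly monotone
and $\cR \subseteq {>_\cA}$;
\item a \emph{WPO proof} if it is simple monotone and
$\cR \subseteq {>_\wpo}$ for some precedence;
\item a \emph{GWPO proof} if it is weakly monotone and
$\cR \subseteq {>_\gwpo}$ for some precedence.
\end{itemize}
The least ordinals carrying such proofs are denoted by $\ou(\cR)$, $\ow(\cR)$
and $\og(\cR)$, respectively. We write $\infty$ when there is no proof.
\end{definition}

The measure $\ou$ is that of~\cite{FZ96}, and $\ou(\cR) < \infty$ means that
$\cR$ is \emph{totally terminating}. An interpretation proof is a WPO proof.
By \cref{thm:known}, a WPO proof becomes a GWPO proof on putting
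$f^\sharp_\cA = f_\cA$. Hence
\[
\og(\cR) \leqslant \ow(\cR) \leqslant \ou(\cR).
\]

\begin{example}
\label{ex:basic}
The rule $\m{f}(\m{s}(x)) \to \m{s}(\m{f}(\m{f}(x)))$ has a WPO proof on
$\omega$, given by $\m{f}_\cA(a) = a$, $\m{s}_\cA(a) = a+1$ and
$\m{f} \succ \m{s}$. It has no interpretation proof on $\omega$~\cite{Z94}.
\end{example}

The ordinal $\Lambda$ enters through the following classical results. Recall
that, by Kruskal's theorem, every linear extension of homeomorphic embedding on
ground terms is a well-order.

\begin{theorem}[\textnormal{\cite{S79,JP77,DO88}}]
\label{thm:types}
\begin{enumerate}
\item For each signature, some ordinal below $\Lambda$ bounds the order types
of all linear extensions of homeomorphic embedding on ground terms.
\item For one constant and $n \geqslant 1$ unary symbols,
$\omega^{\omega^{n-1}}$ is such a bound.
\item For each $\beta < \Lambda$ there is an LPO with a linear precedence whose
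order type on ground terms exceeds $\beta$.
\end{enumerate}
\end{theorem}

\section{Simulating Computations by Rules}
\label{sec:simulation}

Fix a signature $\cF$ with a constant, and a computable enumeration
$t_0, t_1, \ldots$ of its ground terms, with repetitions allowed.

\begin{definition}
A \emph{specification} $G$ over $\cF$ is an oracle machine that enumerates, for
each oracle $X \subseteq \bN$, a set $G^X$ of pairs of ground $\cF$-terms. An
algebra $\cA$ \emph{meets} $G$ if $G^X \subseteq {>_\cA}$ for some $X$.
\end{definition}

The oracle is needed only in \cref{sec:gwpo}. We translate $G$ into clauses and
then the clauses into rules. Clauses contain no equality and are read
universally. Let $\m{0}$ and $\m{s}$ be fresh symbols, and write $\overline{n}$
for $\m{s}^n(\m{0})$. The predicate symbols $\m{gt}$ and $\m{app}_f$, for
$f \in \cF$, are meant to denote the relations
\[
\{ (i,j) \mid (t_i,t_j) \in G^X \}
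\quad\text{and}\quad
\{ (i,\seq{i}) \mid t_i = f(t_{i_1},\ldots,t_{i_n}) \}.
\]
We call them the \emph{intended relations} for $X$.

\begin{lemma}
\label{lem:program}
From $G$ one can compute a finite set $\Pi$ of clauses over $\m{0}$, $\m{s}$
and predicate symbols including $\m{in}$, $\m{gt}$ and the $\m{app}_f$, with
the following properties. Models are taken on $\bN$ with zero and successor.
\begin{enumerate}
\item For every $X$, some model of $\Pi$ interprets $\m{in}$ as $X$, and
$\m{gt}$ and $\m{app}_f$ as the intended relations.
\item In every model of $\Pi$ that interprets $\m{in}$ as $X$, the predicates
$\m{gt}$ and $\m{app}_f$ contain the intended relations.
\end{enumerate}
\end{lemma}

\begin{proof}
Each intended relation is the halting set of a register machine with oracle
$X$. For each instruction take a predicate $Q(\vec{z},\vec{v})$, meaning that
on input $\vec{z}$ the machine reaches the instruction with register contents
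$\vec{v}$. The initial configuration gives the clause
$Q_0(\vec{z},\vec{z},\m{0},\ldots,\m{0})$. An increment gives
$Q(\ldots,v,\ldots) \Rightarrow Q'(\ldots,\m{s}(v),\ldots)$. A test with
decrement gives two clauses, whose premises have $\m{0}$ and $\m{s}(v)$ in the
tested register. An oracle query gives two clauses with the additional premises
$\m{in}(v)$ and $\neg\m{in}(v)$. The halting instruction implies
$\m{gt}(\vec{z})$ or $\m{app}_f(\vec{z})$, as appropriate. The reachable
configurations form the model for~1. Induction on the length of a computation
proves~2.
\end{proof}

Next we connect the number $i$ with the value of $t_i$. Take new binary
predicate symbols $\m{geq}$ and $\m{above}$, and abbreviate
$\m{geq}(z,v) \land \neg\m{above}(z,v)$ by $\m{val}(z,v)$. For every predicate
symbol $P$ take two fresh function symbols $P^+$ and $P^-$ of the same arity.
The set $\Gamma$ consists of $\Pi$ and the clauses
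\begin{align}
\m{app}_f(z,\seq{z}) \land \bigwedge_{j=1}^n \m{val}(z_j,v_j)
&\;\Rightarrow\; \m{val}(z,f(\seq{v})) \label{eq:app}\\
\m{gt}(z,z') \land \m{val}(z,v) \land \m{val}(z',v')
&\;\Rightarrow\; \m{geq}^+(z,v) > \m{geq}^+(z,v') \label{eq:gt}
\end{align}
where \eqref{eq:app} stands for two clauses for each $f \in \cF$.

Write every clause of $\Gamma$ as a disjunction of literals. Replace each
literal $P(\vec{u})$ by $P^+(\vec{u}) > P^-(\vec{u})$, and each literal
$\neg P(\vec{u})$ by $P^-(\vec{u}) > P^+(\vec{u})$. After repeating literals,
all clauses have the form
\begin{equation}
\ell_1 > r_1 \lor \cdots \lor \ell_m > r_m \label{eq:clause}
\end{equation}
for one and the same $m$.

\begin{definition}
Let $\m{k}$ be a fresh symbol of arity $2m+2$. For each clause
\eqref{eq:clause}, the TRS $\cR_G$ contains the rule
\begin{equation}
\m{k}(x,y,\seq[m]{r},\seq[m]{\ell}) \to \m{k}(y,x,\seq[m]{r},\seq[m]{r})
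\label{eq:rule}
\end{equation}
where $x$ and $y$ are distinct variables that do not occur in the clause.
\end{definition}

\begin{example}
For $m = 2$, the clause $P(z) \Rightarrow P(\m{s}(z))$ becomes
\begin{align*}
& \m{k}(x,y,P^+(z),P^-(\m{s}(z)),P^-(z),P^+(\m{s}(z))) \\
\to{} & \m{k}(y,x,P^+(z),P^-(\m{s}(z)),P^+(z),P^-(\m{s}(z))).
\end{align*}
\end{example}

Exchanging $x$ and $y$ disables the syntactic part of a path order, so the
algebra has to do the work.

\begin{lemma}
\label{lem:sound}
Every GWPO proof $\cB$ of $\cR_G$ meets $G$. If its carrier is $\omega$, a
suitable oracle is computable from $\cB$.
\end{lemma}

\begin{proof}
Let $\ell \to r$ be the rule \eqref{eq:rule}, and consider how
$\ell >_\spo r$ is derived. By induction, $s >_\spo t$ implies that all
variables of $t$ occur in $s$. No argument of $\ell$ contains both $x$ and $y$,
so case~1 of \cref{def:gwpo} does not apply. Case~2b would need
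$\m{k} \succ \m{k}$, and case~2c would need $x >_\spo y$. Hence
$\ell^\sharp >_\cB r^\sharp$.

It follows that \eqref{eq:clause} is valid in $\cB$. Otherwise totality gives
an assignment with $\ell_i \leqslant r_i$ for all $i$. Giving $x$ and $y$ the
same value, we get $\ell^\sharp \leqslant r^\sharp$ by weak monotonicity, a
contradiction.

Now let $P(\vec{b})$ mean $P^+_\cB(\vec{b}) > P^-_\cB(\vec{b})$. As
$P^-_\cB(\vec{b}) > P^+_\cB(\vec{b})$ implies $\neg P(\vec{b})$, all clauses of
$\Gamma$ are valid in $\cB$. Pulling the predicates back along
$n \mapsto [\overline{n}]_\cB$ gives a model of $\Pi$ on $\bN$. Let $X$ be its
interpretation of $\m{in}$. On the carrier $\omega$ this set is computable from
$\cB$.

By \cref{lem:program}(2), clause \eqref{eq:app} and induction on the size of
$t_i$, the formula $\m{val}(\overline{i},t_i)$ holds in $\cB$ for all $i$. Let
$(t_i,t_j) \in G^X$. Then $\m{gt}(\overline{i},\overline{j})$ holds, so
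\eqref{eq:gt} gives
$\m{geq}^+(\overline{i},t_i) >_\cB \m{geq}^+(\overline{i},t_j)$. By weak
monotonicity and totality, $t_i >_\cB t_j$.
\end{proof}

For the converse we must interpret the new symbols without adding elements. The
idea is to cut the carrier into $\omega$ intervals and to compute with the
indices of these intervals.

\begin{lemma}
\label{lem:complete}
Let $\cA$ be a weakly monotone $\cF$-algebra on a countable limit ordinal
$\alpha$, and suppose that $\cA$ meets $G$. Then $\cA$ has an expansion $\cA'$
on $\alpha$ with $\cR_G \subseteq {>_{\cA'}}$ in which all new functions are
simple and weakly monotone. If $\alpha$ is a power of $\omega$, they can be
chosen strictly monotone.
\end{lemma}

\begin{proof}
Choose a sequence $0 = c_0 < c_1 < \cdots$ cofinal in $\alpha$. For the last
claim, which we call the strict case, we also require that $c_{i+1}$ is at
least the natural sum of $M+1$ copies of $c_i$, where $M$ is the largest arity
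of a new symbol. The \emph{level} $|a|$ of $a < \alpha$ is the number $i$ with
$c_i \leqslant a < c_{i+1}$.

For each new symbol $q$ of arity $n$ we shall give a weakly monotone function
$\hat{q} \colon \alpha^n \to \bN$ with $\hat{q}(\vec{a}) > |a_i|$ for all $i$.
We then put
\[
q_{\cA'}(\vec{a}) = c_{\hat{q}(\vec{a})},
\quad\text{or in the strict case}\quad
q_{\cA'}(\vec{a}) = c_{\hat{q}(\vec{a})} \oplus a_1 \oplus \cdots \oplus a_n.
\]
These functions have the required monotonicity and simplicity. Since
$a_i < c_{\hat{q}(\vec{a})}$ for all $i$, the level of $q_{\cA'}(\vec{a})$ is
$\hat{q}(\vec{a})$ in both cases.

\emph{Numerals and predicates.}
Put $\hat{\m{0}} = 0$ and $\hat{\m{s}}(a) = |a|+1$. Choose $X$ with
$G^X \subseteq {>_\cA}$, and take the model of \cref{lem:program}(1) for $X$.
For a predicate $P$ of $\Pi$, declare $P(\seq{a})$ true if
$P(|a_1|,\ldots,|a_n|)$ holds in that model. Further declare
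\[
\m{geq}(a,b) \iff b \geqslant [t_{|a|}]_\cA,
\qquad
\m{above}(a,b) \iff b > [t_{|a|}]_\cA.
\]
For every predicate $P$, with $\sigma = |a_1| + \cdots + |a_n|$, define
\[
\widehat{P^-}(\vec{a}) = 3\sigma + 2,
\qquad
\widehat{P^+}(\vec{a}) =
\begin{cases}
3\sigma + 3 & \text{if $P(\vec{a})$ is true,}\\
3\sigma + 1 & \text{otherwise.}
\end{cases}
\]
These functions are weakly monotone. Indeed, increasing an argument either
increases $\sigma$ or leaves all levels unchanged, and in the latter case $P$
cannot change from true to false.

\emph{Clauses.}
We claim that for each clause \eqref{eq:clause} and each assignment there is an
$i$ such that the value of $\ell_i$ has a higher level than that of $r_i$. A
true literal $P(\vec{u})$ or $\neg P(\vec{u})$ provides such an $i$, by the
definition of $P^+$ and $P^-$. The clauses of $\Pi$ are true because the level
map is a homomorphism for $\m{0}$ and $\m{s}$. The clauses \eqref{eq:app} are
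true because $\m{val}(a,b)$ says $b = [t_{|a|}]_\cA$.

It remains to consider \eqref{eq:gt}. Suppose that its premises are true when
$z, z', v, v'$ have the values $a, a', b, b'$. Then
$b = [t_{|a|}]_\cA > [t_{|a'|}]_\cA = b'$. So $\m{geq}(a,b)$ is true and
$\m{geq}(a,b')$ is false. The two sides of the conclusion therefore have the
levels $3(|a|+|b|)+3$ and $3(|a|+|b'|)+1$, and the first is larger.

\emph{Rules.}
For $\vec{b}, \vec{d} \in \alpha^m$ define
\[
\hat{\m{k}}(a,a',\vec{b},\vec{d}) =
\max\{\, 2\tau + 1 + \chi,\ |d_1|+1, \ldots, |d_m|+1 \,\}.
\]
Here $\tau = |a| + |a'| + |b_1| + \cdots + |b_m|$, and $\chi$ is $1$ if
$|d_i| > |b_i|$ for some $i$ and $0$ otherwise. This function depends only on
levels. It is weakly monotone, since raising the level of some $b_i$ adds at
least $2$ to $2\tau$ and subtracts at most $1$ from $\chi$. Under any
assignment the two sides of \eqref{eq:rule} have the same $\tau$. The
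right-hand side has level $2\tau+1$. By the claim, the left-hand side has level
at least $2\tau+2$. Hence $\cR_G \subseteq {>_{\cA'}}$.
\end{proof}

\begin{theorem}
\label{thm:main}
From a specification $G$ over $\cF$ one can compute a TRS $\cR_G$ with the
following properties.
\begin{enumerate}
\item Every interpretation proof, WPO proof or GWPO proof of $\cR_G$ meets $G$.
\item Let $\cA$ be a weakly monotone $\cF$-algebra on a countable limit ordinal
$\alpha$ that meets $G$. Then $\cA$ expands to a GWPO proof of $\cR_G$ on
$\alpha$. If $\cA$ is simple, it expands to a WPO proof. If $\cA$ is strictly
monotone and $\alpha$ is a power of $\omega$, it expands to an interpretation
proof.
\end{enumerate}
\end{theorem}

\begin{proof}
Part~1 follows from \cref{lem:sound} and \cref{thm:known}. The last two claims
of part~2 follow from \cref{lem:complete}. For the first, take $\cA'$ from that
lemma, interpret $\m{k}^\sharp$ like $\m{k}$, and interpret all other marked
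symbols by $0$. Let $\m{k}$ be above all other symbols in the precedence.
Consider a rule $\ell \to r$. The symbol $\m{k}$ occurs in $r$ only at the
root. By induction, cases~1 and~2b of \cref{def:gwpo} give $\ell >_\spo t$ for
all proper subterms $t$ of $r$. Case~2a then gives $\ell >_\spo r$, and
$\ell \geqslant_{\cA'} r$ holds as well.
\end{proof}

As a first consequence, every decidable ground-total reduction order is
indispensable: some finite TRS admits no other among the ground-total ones.

\begin{theorem}
\label{thm:decidable}
Let $>$ be a ground-total reduction order over a finite signature $\cF$ with a
constant. The following are equivalent.
\begin{enumerate}
\item The order $>$ is decidable on ground terms.
\item Some finite TRS $\cR$ over a finite extension of $\cF$ is contained in a
ground-total reduction order, and all ground-total reduction orders containing
$\cR$ agree with $>$ on ground $\cF$-terms.
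\end{enumerate}
\end{theorem}

\begin{proof}
A ground-total reduction order turns the ground terms into a strictly monotone
well-ordered algebra, and has the subterm property on them.

Assume~1. If $\cF$ has only constants, let $\cR$ be the order on these.
Otherwise the algebra given by $>$ has a countable limit order type. Let $G$
enumerate $>$ on ground terms. By \cref{lem:complete}, a simple monotone
expansion of this algebra strictly orients $\cR_G$. Its WPO for a linear
precedence is ground total and contains $\cR_G$. Conversely, any ground-total
reduction order containing $\cR_G$ gives an interpretation proof, which meets
$G$. So it contains $>$ on ground $\cF$-terms, and by totality the two agree
there.

Assume~2. Consider the finite first-order theory $T$ with the following axioms:
the order is linear; the functions are strictly monotone, injective, strictly
above their arguments, and have pairwise disjoint ranges; and all rules of
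$\cR$ decrease. By assumption, $T$ has a model on the ground terms.

Any model of $T$ induces a total order on ground terms that is closed under
contexts and has the subterm property. This order is well-founded by Kruskal's
theorem. Comparing arbitrary terms under all ground substitutions extends it to
a reduction order containing $\cR$. So it agrees with $>$ on ground
$\cF$-terms. For such terms, $s > t$ therefore holds if and only if $T$ proves
it. A computably enumerable total order on ground terms is decidable.
\end{proof}

\section{Simple Algebras}
\label{sec:simple}

To apply \cref{thm:main} we need computable algebras of prescribed order types.
Call an algebra \emph{decidable} if $>_\cA$ is decidable on ground terms.

\begin{lemma}
\label{lem:carriers}
Let $0 < \beta < \Lambda$.
\begin{enumerate}
\item There is a decidable simple monotone algebra on $\beta$ in which every
element is the value of a ground term.
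\item There is a decidable strictly monotone algebra on $\omega^\beta$ in which
the values of ground terms have order type $\omega^\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For~1, take an LPO of order type greater than $\beta$ from \cref{thm:types},
and identify its ground terms with their ranks. In this notation the order and
the term constructors are computable, and $\beta$ is a fixed term.

We define a computable weakly monotone function $j \colon \beta \to \beta$ with
$j(a) \geqslant a$ whose orbit $0, j(0), j(j(0)), \ldots$ is cofinal in
$\beta$. If $\beta = \gamma+1$, put $j(a) = \gamma$. Otherwise, for
$n \geqslant 1$ let $b_n$ be the largest term below $\beta$ of size at most
$n$, and let $j(a)$ be the least $b_n$ above $a$.

The algebra has the constant $0$, the function $j$, and for each symbol $f$ of
the LPO the function
\[
f'(p,\seq{a}) = \max\{\, p, \seq{a}, \min\{ f(\seq{a}), j(p) \} \,\}.
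\]
All these functions are computable, simple and weakly monotone on $\beta$. We
show by induction that every $b < \beta$ is generated. Let
$0 < b = f(\seq{a})$. The $a_i$ are smaller than $b$ and hence generated.
Choose $p$ in the orbit of $0$ with $p < b \leqslant j(p)$. Then
$f'(p,\seq{a}) = b$.

For~2, let $\cB$ be the algebra from~1. Write $\deg a$ for the leading exponent
in the Cantor normal form of $a$, with $\deg 0 = 0$. On $\omega^\beta$ take the
binary function $\oplus$ and, for each symbol $f$ of $\cB$, the function
\[
f_\cA(\seq{a}) =
\omega^{f_\cB(\deg a_1, \ldots, \deg a_n)} \oplus a_1 \oplus \cdots \oplus a_n.
\]
This algebra is strictly monotone. It is decidable by computing with Cantor
normal forms. As $\cB$ is simple, the displayed value has degree
$f_\cB(\deg a_1, \ldots, \deg a_n)$. So for every $\xi < \beta$ some ground
term has a nonzero value $e_\xi$ of degree $\xi$. The map
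\[
\omega^{\xi_1} \oplus \cdots \oplus \omega^{\xi_n}
\;\mapsto\; e_{\xi_1} \oplus \cdots \oplus e_{\xi_n}
\]
sends the nonzero ordinals below $\omega^\beta$ to values of ground terms. It
is strictly increasing. Indeed, after common summands are cancelled, the larger
of two arguments has an exponent $\xi$ above all remaining exponents of the
smaller one, and $e_\xi$ exceeds every finite natural sum of ordinals of lower
degree.
\end{proof}

The next two lemmas restrict the possible values.

\begin{lemma}
\label{lem:upper}
If $\ow(\cR) < \infty$ then $\ow(\cR) < \Lambda$. If moreover all symbols are
unary, then $\ow(\cR) < \omega^{\omega^\omega}$. The same statements hold for
$\ou$.
\end{lemma}

\begin{proof}
Given a proof, name one element by a new constant and pass to the subalgebra of
values of ground terms. This is a proof of the same kind. Order the ground
terms by value, then by size, and then in any fixed way. Since the algebra is
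simple monotone, this is a linear extension of homeomorphic embedding. Its
order type is at least that of the subalgebra. Now apply \cref{thm:types}.
\end{proof}

\begin{lemma}
\label{lem:successor}
If $\cR$ has a WPO proof on a successor ordinal, then $\ow(\cR)$ is finite.
\end{lemma}

\begin{proof}
Let $\cA$ be such a proof on $\alpha$. The derivation of $\ell >_\wpo r$ uses
only inequalities $s >_\cA t$ and $s \geqslant_\cA t$ in which $t$ is a subterm
of $r$. If $s >_\cA t$ then $t$ is ground, since by simplicity a non-ground
term attains the largest element. Let $D$ be the finite set of values of ground
subterms of right-hand sides.

Call a map of the form $a \mapsto f_\cA(b_1,\ldots,a,\ldots,b_n)$
\emph{elementary}. For a composition $p$ of zero or more elementary maps and
$d \in D$, consider the final segment $U(p,d) = \{ a \mid p(a) > d \}$. We
claim that there are only finitely many such sets. Otherwise, as $\alpha$ is
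well-ordered, there are $d$ and $p_1, p_2, \ldots$ with
$U(p_1,d) \supsetneq U(p_2,d) \supsetneq \cdots$. The elementary maps are
well-quasi-ordered pointwise, by Dickson's lemma applied to their parameters.
They are also weakly monotone and never decrease their argument. So Higman's
lemma gives $i < j$ with $p_i \leqslant p_j$ pointwise. Then
$U(p_i,d) \subseteq U(p_j,d)$, a contradiction.

The sets $U(p,d)$ thus cut $\alpha$ into finitely many intervals. This
partition is a congruence, because the family of these sets is closed under
preimages by elementary maps. The quotient is a finite, totally ordered, simple
monotone algebra, and it satisfies all weak inequalities of $\cA$. It also
satisfies the strict inequalities used above, since $\{ a \mid a > d \}$ is a
union of classes for each $d \in D$. Hence it is a WPO proof of $\cR$.
\end{proof}

\begin{theorem}
\label{thm:wpo}
An infinite ordinal equals $\ow(\cR)$ for some finite TRS $\cR$ if and only if
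it is a limit ordinal below $\Lambda$. For each such ordinal, $\cR$ can be
chosen with $\og(\cR) = \ow(\cR)$.
\end{theorem}

\begin{proof}
Necessity follows from \cref{lem:upper,lem:successor}. Let $\alpha < \Lambda$
be a limit ordinal, and take the algebra $\cA$ on $\alpha$ from
\cref{lem:carriers}(1). Let $G$ enumerate $>_\cA$ on ground terms, ignoring its
oracle. \Cref{thm:main}(2) gives $\ow(\cR_G) \leqslant \alpha$. Let $\cB$ be
any GWPO proof of $\cR_G$. For each $a < \alpha$ choose a ground term $s_a$
with value $a$ in $\cA$. By \cref{thm:main}(1), the map $a \mapsto [s_a]_\cB$
is strictly increasing. Hence $\og(\cR_G) \geqslant \alpha$.
\end{proof}

\begin{theorem}
\label{thm:total}
Let $\cR$ range over the totally terminating finite TRSs in which a symbol of
arity at least two occurs. The values of $\ou(\cR)$ are exactly the ordinals
$\omega^\eta$ with $1 \leqslant \eta < \Lambda$. For each of them, $\cR$ can be
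chosen with $\og(\cR) = \ow(\cR) = \ou(\cR)$.
\end{theorem}

\begin{proof}
A strictly monotone binary function $h$ on an ordinal satisfies
$h(a,b) \geqslant h(a,0) + b \geqslant a + b$. So the carrier of an
interpretation proof of $\cR$ is closed under addition, and is therefore a
power of $\omega$ (cf.~\cite{FZ96}). It is not $1$ because $\cR$ has a rule,
and the least carrier is below $\Lambda$ by \cref{lem:upper}.

Conversely, apply \cref{thm:main} to the algebra on $\omega^\eta$ from
\cref{lem:carriers}(2), with $G$ enumerating its order on ground terms. As in
the previous proof we obtain
$\omega^\eta \leqslant \og(\cR_G) \leqslant \ou(\cR_G) \leqslant \omega^\eta$.
\end{proof}

\section{String Rewriting}
\label{sec:strings}

The rules \eqref{eq:rule} need a symbol of high arity. For unary symbols we use
an explicit family instead, writing a term $f_1(\cdots f_n(x) \cdots)$ as the
word $f_1 \cdots f_n$. The system $\cS_n$ consists of the $2n+3$ rules
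\begin{align*}
\m{f}\,\m{s} &\to \m{s}\,\m{f}\,\m{f}
&
\m{f}\,\m{h}_i &\to \m{h}_{i-1}\,\m{h}_i\,\m{f} && (1 \leqslant i \leqslant n)
\\
\m{f}\,\m{h}_0 &\to \m{h}_0\,\m{f}
&
\m{f}\,\m{h}_i\,\m{s} &\to \m{s}\,\m{s}\,\m{h}_i && (0 \leqslant i \leqslant n).
\end{align*}
The first rule is the one from \cref{ex:basic}. The symbol $\m{f}$ serves as
fuel that travels inwards, much as in Touzet's system~\cite{T98}. Define
$\theta_0 = 2$ and $\theta_{i+1} = \theta_i^\omega$, so that
$\theta_{i+1} = \omega^{\omega^i}$.

\begin{theorem}
\label{thm:strings}
The system $\cS_n$ is totally terminating and
$\ow(\cS_n) = \omega^{\omega^n}$. Consequently, on finite string rewrite
systems, the ordinal values of $\ow$ and those of $\ou$ both have supremum
$\omega^{\omega^\omega}$.
\end{theorem}

\begin{proof}
\emph{Upper bound.}
On $\theta_{n+1}$ interpret $\m{f}$ by the identity, $\m{s}$ by $a+1$, and
$\m{h}_i$ by $\theta_i \cdot a$. This algebra is simple monotone. All rules
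decrease weakly, because $\theta_{i-1} \cdot \theta_i = \theta_i$ and
$\theta_i \geqslant 2$. Take a linear precedence with greatest element $\m{f}$.
By case~2b of \cref{def:wpo}, it remains to compare each left-hand side with
those subterms of its right-hand side that start with $\m{f}$. We have
$\m{f}\,\m{s} >_\wpo \m{f}\,\m{f}$ by case~1, and
$\m{f}\,\m{h}_i >_\wpo \m{f}$ by the subterm property and closure under
contexts. So the WPO orients $\cS_n$. Since it is ground total, $\cS_n$ is
totally terminating.

\emph{Lower bound.}
Let $\cB$ be a WPO proof. We use the symbols for their interpretations. All
rules decrease weakly in $\cB$.

We first show that $\m{s}(a) > a$ for all $a$, by inspecting the derivation of
$\m{f}\,\m{s} >_\wpo \m{s}\,\m{f}\,\m{f}$.
\begin{itemize}
\item In case~1, $\m{s}(a) \leqslant a$ would give
$\m{sff}(a) < \m{fs}(a) \leqslant \m{f}(a) \leqslant \m{ff}(a)$, contradicting
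simplicity.
\item Case~2a is impossible, as $\m{s}\,\m{f}\,\m{f} >_\wpo \m{s}$.
\item In case~2b we have $\m{f} \succsim \m{s}$ and
$\m{f}\,\m{s} >_\wpo \m{f}\,\m{f}$. The latter implies
$\m{f}\,\m{s} >_\cB \m{f}\,\m{f}$ or $\m{s}(x) >_\wpo \m{f}(x)$. Given
$\m{f} \succsim \m{s}$, only case~1 can derive $\m{s}(x) >_\wpo \m{f}(x)$.
Either way, $\m{s}(a) > \m{f}(a) \geqslant a$.
\end{itemize}
By induction on $k$ we now get $\m{s}(a) > \m{f}^k(a)$ for all $a$. Indeed,
$\m{s}(a) \leqslant \m{f}^{k+1}(a)$ would give
$\m{s}(\m{ff}(a)) \leqslant \m{fs}(a) \leqslant \m{f}^k(\m{ff}(a))$.

Write $a \lesssim b$ if $a \leqslant \m{f}^k(b)$ for some $k$. This quasi-order
contains $\leqslant$. All functions preserve it, since the rules and simplicity
give $\m{f}\,g \geqslant_\cB g\,\m{f}$ for every symbol $g$. The quotient is a
weakly monotone algebra on an ordinal $\gamma$ that is no larger than the
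carrier of $\cB$. In the quotient $\m{f}$ is the identity, and so
\[
\m{s}(a) > a, \qquad
\m{h}_i\m{s}(a) \geqslant \m{s}\m{s}\m{h}_i(a), \qquad
\m{h}_i(a) \geqslant \m{h}_{i-1}\m{h}_i(a).
\]

Define $e(0) = 0$ and $e(\xi+1) = \m{s}(e(\xi))$, and take suprema at limits
for as long as they stay below $\gamma$. Then $e$ is a strictly increasing,
continuous, cofinal map from a limit ordinal $\delta \leqslant \gamma$ into
$\gamma$. Let $\lfloor a \rfloor$ be the largest $\xi$ with
$e(\xi) \leqslant a$. Note that
$\lfloor \m{s}(a) \rfloor \geqslant \lfloor a \rfloor + 1$. The weakly monotone
functions $H_i(\xi) = \lfloor \m{h}_i(e(\xi)) \rfloor$ on $\delta$ therefore
satisfy
\[
H_i(\xi+1) \geqslant H_i(\xi) + 2,
\qquad
H_i(\xi) \geqslant H_{i-1}(H_i(\xi)).
\]

We show $H_i(\xi) \geqslant \theta_i \cdot \xi$ by induction on $i$. For
$i = 0$ this follows from the first inequality by transfinite induction. For
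$i > 0$, the second inequality shows that every value $\zeta$ of $H_i$
satisfies $\theta_{i-1} \cdot \zeta = \zeta$. The solutions of this equation
are the ordinals $\theta_{i-1}^\omega \cdot \rho = \theta_i \cdot \rho$. Since
$H_i$ is strictly increasing, the claim follows.

Thus $\delta$ is closed under $\xi \mapsto \theta_n \cdot \xi$, and hence
$\gamma \geqslant \delta \geqslant \theta_n^\omega = \omega^{\omega^n}$. The
statement on suprema follows from $\ow \leqslant \ou$ and \cref{lem:upper}.
\end{proof}

\begin{example}
The system $\cS_2$ has seven rules over five letters and is totally
terminating. It has neither an interpretation proof nor a WPO proof on any
ordinal below $\omega^{\omega^2}$.
\end{example}

\section{Generalized Weighted Path Orders}
\label{sec:gwpo}

For simple algebras, Kruskal's theorem makes well-foundedness automatic. This
keeps the existence problem low in the arithmetical hierarchy.

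\begin{proposition}
\label{prop:wpo-complexity}
The property $\ow(\cR) < \infty$ is in $\Pi^0_1$.
\end{proposition}

\begin{proof}
Unfold \cref{def:wpo} for the finitely many rules and precedences. This yields
a first-order sentence saying that a totally ordered algebra is simple monotone
and that one of its WPOs orients $\cR$. The sentence is preserved in
subalgebras. In any model, a subalgebra generated by one element is
well-ordered by Kruskal's theorem. So $\ow(\cR) < \infty$ holds if and only if
the sentence is consistent.
\end{proof}

Without simplicity this argument fails completely: a fixed sequence of ground
terms can take arbitrary values. Consider the signature with a constant
$\m{a}$, unary symbols $\m{b}$ and $\m{top}$, and a binary symbol $\m{down}$.
Write $\underline{n}$ for $\m{b}^n(\m{a})$, and let
\[
d_n = \m{down}(\underline{n}, \m{down}(\underline{n}, \cdots
\m{down}(\underline{n}, \m{top}(\underline{n})) \cdots))
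\]
with $3^n$ occurrences of $\m{down}$.

\begin{lemma}
\label{lem:names}
For every countable limit ordinal $\alpha$ and every map
$v \colon \bN \to \alpha$ there is a weakly monotone algebra $\cA$ on $\alpha$
with $[d_n]_\cA = v(n)$ for all $n$.
\end{lemma}

\begin{proof}
We build finite subsets $V_0 \subseteq V_1 \subseteq \cdots$ of $\alpha$ such
that $V_n$ has at most $3^{n+1}$ elements, contains $v(n)$, and has exactly
$3^n$ elements above $v(n)$. To obtain $V_n$, add $v(n)$ to the previous set
(the empty set if $n = 0$), which has at most $3^n$ elements. Then add as many
new elements above $v(n)$ as are needed. This is possible because $\alpha$ is a
limit, and the result has at most $2 \cdot 3^n + 1 \leqslant 3^{n+1}$ elements.

Take a cofinal sequence $c_i$ and levels as in \cref{lem:complete}, and put
\begin{align*}
\m{a}_\cA &= 0, &
\m{top}_\cA(a) &= \max V_{|a|}, \\
\m{b}_\cA(a) &= c_{|a|+1}, &
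\m{down}_\cA(a,a') &= \max(\{0\} \cup \{ c \in V_{|a|} \mid c < a' \}).
\end{align*}
These functions are weakly monotone because the sets $V_n$ increase. The term
$d_n$ starts at the largest element of $V_n$ and descends $3^n$ steps in this
set, so its value is $v(n)$.
\end{proof}

The \emph{height} of a relation $\rhd$ on $\bN$ is the least ordinal $\alpha$
admitting a map $v \colon \bN \to \alpha$ such that $i \rhd j$ implies
$v(i) > v(j)$. It is countable if $\rhd$ is well-founded, and $\infty$
otherwise.

\begin{lemma}
\label{lem:height}
Suppose that an oracle machine enumerates a relation $\rhd^X$ on $\bN$ for each
$X$, and let $h$ be the least of their heights. From the machine one can
compute a TRS $\cR$ such that $h \leqslant \og(\cR)$, and
$\og(\cR) \leqslant \alpha$ for every countable limit ordinal
$\alpha \geqslant h$.
\end{lemma}

\begin{proof}
Let $G^X = \{ (d_i,d_j) \mid i \rhd^X j \}$ and $\cR = \cR_G$. The first
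inequality follows from \cref{thm:main}(1). The second follows from
\cref{lem:names} and \cref{thm:main}(2).
\end{proof}

We recall some facts on the analytical hierarchy~\cite{R67,H78}. Every
$\Sigma^1_2$ predicate of a number $n$ and a set $Y$ can be written as ``for
some $Z \subseteq \bN$ the tree $T(n,Y,Z)$ is well-founded'', where the tree is
uniformly computable from $n$, $Y$ and $Z$. Every nonempty $\Pi^1_1$ class of
subsets of $\bN$ has a $\Delta^1_2$ member (Kond\^o--Addison). The ordinal
$\delta^1_2$ is the least one that is not the order type of a $\Delta^1_2$
well-order on a subset of $\bN$. It lies above all computable ordinals, and
$\Lambda$ is computable. Completeness refers to many-one reductions.

\begin{theorem}
\label{thm:gwpo}
Let $\cR$ range over finite TRSs.
\begin{enumerate}
\item Every computable limit ordinal is a value of $\og(\cR)$.
\item The property $\og(\cR) < \infty$ is $\Sigma^1_2$-complete.
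\item The ordinal values of $\og(\cR)$ lie below $\delta^1_2$ and have supremum
$\delta^1_2$.
\end{enumerate}
\end{theorem}

\begin{proof}
For~1, apply \cref{lem:height} to a computable well-order of $\bN$ of the given
type.

If $\cR$ has a GWPO proof, then it has a countable one, namely a subalgebra.
The class of sets that code a well-ordered weakly monotone algebra whose GWPO
orients $\cR$ for some precedence is $\Pi^1_1$, uniformly in $\cR$. This gives
membership in $\Sigma^1_2$. By the Kond\^o--Addison theorem it also gives
$\og(\cR) < \delta^1_2$ whenever $\og(\cR) < \infty$.

For hardness, write a $\Sigma^1_2$ set as the set of all $n$ such that $T(n,Z)$
is well-founded for some $Z$. Apply \cref{lem:height} to the relation between a
node of $T(n,Z)$ and its children, with $Z$ as the oracle. The resulting TRS
has a GWPO proof if and only if $n$ belongs to the set.

Finally, let $W$ be a $\Delta^1_2$ well-order, and regard sets $Y$ as binary
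relations. The condition $W \subseteq Y$ is $\Sigma^1_2$ in $Y$, since the
complement of $W$ is $\Sigma^1_2$ and this class is closed under number
quantifiers. So it holds if and only if a tree $T(Y,Z)$ is well-founded for
some $Z$. For an oracle $X$ coding $Y$ and $Z$, let $\rhd^X$ be the disjoint
union of $Y$ and the child relation of $T(Y,Z)$. This relation is well-founded
for $Y = W$ and a suitable $Z$. Whenever it is well-founded it contains a copy
of $W$, so its height is at least the order type of $W$. By \cref{lem:height},
some $\og(\cR) < \infty$ is at least that order type.
\end{proof}

When the carrier is fixed to $\bN$, simplicity no longer affects the complexity.

\begin{theorem}
\label{thm:omega}
For each of the three kinds of proofs, the set of finite TRSs that have a proof
of this kind on $\omega$ is $\Sigma^1_1$-complete. Moreover, some finite TRS
has an interpretation proof on $\omega$, but no hyperarithmetical proof of any
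of the three kinds on $\omega$.
\end{theorem}

\begin{proof}
Membership in $\Sigma^1_1$ is clear. We reduce from the $\Sigma^1_1$-complete
problem of whether a computable tree $T$ on $\bN$ has an infinite path. A set
$X = \{ x_0 < x_1 < \cdots \}$ codes the finite or infinite sequence
$x_0,\ x_1 - x_0 - 1,\ x_2 - x_1 - 1, \ldots$ of its gaps. Over $\m{a}$,
$\m{b}$ and a unary symbol $\m{h}$, let $G^X$ consist of
\begin{itemize}
\item $(\underline{n+1},\underline{n})$ for all $n$;
\item $(\m{h}(\underline{i}),\underline{n})$ whenever $X$ has at most $i$
elements below $n$; and
\item $(\m{a},\m{a})$ if some finite prefix of the coded sequence is not in $T$.
\end{itemize}

If $T$ has a path, let $X$ code it. The algebra with $\m{a}_\cA = 0$,
$\m{b}_\cA(n) = n+1$ and $\m{h}_\cA(i) = x_i + 1$ is strictly monotone and
meets $G$. So $\cR_G$ has an interpretation proof on $\omega$.

Conversely, let $\cB$ be a GWPO proof of $\cR_G$ on $\omega$. By
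\cref{lem:sound}, we have $G^X \subseteq {>_\cB}$ for some $X$ computable from
$\cB$. The first item gives $[\underline{n}]_\cB \geqslant n$. By the second,
$X$ has more than $i$ elements below $[\m{h}(\underline{i})]_\cB$ for every
$i$. So $X$ is infinite, and by the third item it codes a path of $T$.

This proves hardness for all three kinds at once. For the last claim, use
Kleene's computable tree that has an infinite path but no hyperarithmetical
one~\cite{R67}.
\end{proof}

\section{Future Work}
\label{sec:future}

Over well-ordered carriers, simplicity is what confines weighted path orders
below $\Lambda$; without it the supremum rises to $\delta^1_2$. Two directions
remain.

\subparagraph*{Restricted systems.}
For string rewriting we have determined the supremum of the least carriers, but
not the set of all of them. The construction of \cref{sec:simulation} is not
available there, and it also produces rules that are not left-linear. Which
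ordinals are needed by string rewrite systems, by left-linear systems, and by
single rules?

\subparagraph*{Combinations of orders.}
The systems $\cR_G$ measure the power of a single order, and their termination
is easy to see by other means. Every left-hand side has a pair of arguments
$r_i$ and $\ell_i$ with different constructors at their roots, while the
corresponding arguments of every right-hand side start with the same
constructor. So their dependency graphs have no edges. We leave open which
ordinals are needed when WPOs are combined with graph decomposition and
stepwise removal of rules.

\end{document}
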